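\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\bbV}{\mathbb{V}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{\Large\bf Optimal Dynamic Classification of Latent Disease Progression without Gold-Standard Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifiers for a progressing disease often have to be trained on fallible clinical diagnoses. Cai, Zeng, Marder, Honig and Wang combined a continuous-time hidden Markov model for such diagnoses with a multinomial logistic model whose intercepts vary over time. They proved a convergence rate and an oracle property for a fixed number of markers, with the true state revealed at the last visit. We propose an estimator for this model that needs no true label at any visit and allows the number $p$ of markers to grow almost exponentially in the sample size $n$. It converts each sequence of diagnoses into unbiased pseudo-labels and solves a convex program. With $p_0$ relevant markers and intercepts of smoothness $s$, it converges at the rate $n^{-s/(2s+1)}+\{p_0\log(ep/p_0)/n\}^{1/2}$. We show that this rate cannot be improved even if every true state is observed. Under sparsity and signal-strength conditions, thresholding and one explicit update select the relevant markers and give root-$n$ inference for both the logistic and the progression parameters. When the relevant markers have a fixed law with linearly independent state-specific distributions, the update attains the semiparametric efficiency bound. The marker distribution is otherwise unspecified and need not be continuous in time.
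\end{abstract}

\section{Introduction}

Many chronic diseases pass through states that cannot be determined while the patient is being followed. A rule that tracks these states from objective markers must then be learned from surrogate labels, typically clinical diagnoses recorded at irregular visits. Alzheimer's disease (AD) and Lewy body dementia (LBD) are standard examples. Their clinical diagnoses are often confused, and the definitive diagnosis requires an autopsy.

For cross-sectional data, \citet{wang2013} used auxiliary markers in place of class labels. For longitudinal data, the usual tool is a continuous-time hidden Markov model (HMM) with misclassification \citep{jackson2003}. If markers are added as further emissions, their distribution has to be dealt with. In discrete time, HMMs with nonparametric emissions are identifiable \citep{gassiat2016,alexandrovich2016}, and the transition matrix can be estimated efficiently \citep{moss2024}. These results concern emission laws that do not change over time.

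\citet{cai2024} avoid a model for the markers by specifying only the probability of each state given the markers. They use a multinomial logistic regression with nonparametric time-varying intercepts, fitted by a penalized spline pseudo-likelihood. Their Theorem~1 gives identifiability. Their Theorem~2 gives an overall rate of at best $n^{-s/(2s+1)}$, with the rate $n^{-1/2}$ for the logistic coefficients. Their Theorem~3 gives an oracle property for those coefficients. All three are stated with the true state observed at the last visit and with a fixed number of markers, and growing dimension is left for future work. The stated rate for the progression parameters is the nonparametric one, and the theorems contain no minimax or efficiency bound.

A separate literature treats classification with noisy labels. Inverting the noise mechanism produces an unbiased loss \citep{natarajan2013,patrini2017,vanrooyen2018}, an idea that \citet{nagaraj2024} apply to label sequences. For independent binary responses with known noise rates, \citet{song2020} obtain sparse high-dimensional rates and inference. \citet{zhang2026} estimate an unknown full-rank noise matrix in a cross-sectional density ratio model of fixed dimension. When responses are observed directly, minimax rates for sparse partially linear models are given by \citet{yu2019}. In the present problem the noise matrix is unknown and possibly singular, and the intercepts are tied to a latent Markov chain.

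We propose a new estimator for the model of \citet{cai2024} and strengthen each of their three conclusions. First, no gold-standard label is needed. It is enough that the misclassification matrix has distinct rows and that some subjects have sufficiently many visits. Second, we determine the minimax rate when the number of markers may far exceed the sample size. Third, the oracle property extends to this regime and covers the progression parameters. Finally, we derive the semiparametric efficiency bound and attain it. Apart from fitting the surrogate labels alone, which is a problem of fixed dimension, every step is convex or explicit.

Two observations drive these results. A whole sequence of diagnoses can be turned into an unbiased label for any one visit, even when a single diagnosis cannot. Also, the efficient influence function lies in a family of estimating functions that never refers to the marker distribution and is indexed only by vectors and functions of time.

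After a brief account of the motivating study, Section~\ref{sec:method} presents the model and the estimator. Section~\ref{sec:theory} states the large sample results, and Section~\ref{sec:disc} discusses their limits. The regularity conditions are in Appendix~\ref{app:cond} and the proofs in Appendix~\ref{app:proofs}.

\subsection{The Motivating Study}

\citet{cai2024} analyze data from the National Alzheimer's Coordinating Center with four states: healthy, AD only, LBD only, and both. Their sample consists of 1,875 autopsied participants with 5.7 visits on average. Our results say that, within the model, a cohort with no autopsies identifies the same parameters at the same rates. With four states, a positive fraction of subjects with three visits suffices if the misclassification matrix is nonsingular. Seven visits suffice if its rows are merely distinct.

\section{Methodology}\label{sec:method}

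\subsection{The Generative-Discriminative Model}

Rescale time to $[0,1]$. The disease process $D(t)$ is a Markov chain on $\mathcal D=\{0,\dots,K\}$ with initial distribution $\pi$ and intensity matrix $R$. Its marginal distribution is $q(t)^\top=\pi^\top e^{tR}$. The visit schedule $T=(m,T_{1:m})$, with $0=T_1<\dots<T_m\le1$, is independent of the chain. Write $D_j=D(T_j)$.

Given $T$ and $D_{1:m}$, the surrogate labels $Z_j\in\mathcal D$ and the markers $X_j\in\bbR^p$ are mutually independent. The label $Z_j$ is drawn from row $D_j$ of a stochastic matrix $\Omega=(e_{kz})$. In the \emph{verified} design of \citet{cai2024}, the last label is replaced by $Z_m=D_m$. In the \emph{unverified} design, no state is ever observed. The free entries of $(\pi,R,\Omega)$ form the parameter $\Upsilon\in\mathcal Y$.

Let $\Phi(f)=\log\sum_{k=0}^Ke^{f_k}$, and let $\sigma=\nabla\Phi$ be the multinomial logistic link. Given $D_j=k$ and $T_j=t$, the marker $X_j$ has the law $F_{k,t}$ determined by
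\begin{equation}\label{eq:model}
dF_{k,t}(x)=\frac{\sigma_k\{\alpha(t)+\beta x\}}{q_k(t)}\,dG_t(x),
\qquad \int\sigma\{\alpha(t)+\beta x\}\,dG_t(x)=q(t).
\end{equation}
Here $G_t$ is the unknown marginal law of the markers at time $t$. Thus $\Pr(D_j=k\mid T,X_j)=\sigma_k(f_j)$, where $f_j=\alpha(T_j)+\beta X_j$. The rows of $\alpha$ and $\beta$ are indexed by $\mathcal D$, and row $0$ is fixed at zero. The same convention applies to the functions $h,g$ and matrices $b$ below. Row $k$ of $\beta$ is $\beta_k^\top$, and column $l$ is $\beta_{(l)}$.

We observe $n$ independent copies of $O=(T,Z_{1:m},X_{1:m})$ and estimate $\theta=(\Upsilon,\alpha,\beta)$, whose true value is $\theta^o$. We write $P$ for expectation under the truth and $\Pn$ for the sample average. The vector $\iota_k$ is the $k$th unit vector of $\bbR^{K+1}$. The Euclidean or Frobenius norm is $|\cdot|$, and $|b|_1=\sum_l|b_{(l)}|$. For a function of time, $\|h\|$ is the norm in $L_2(\mu)$, where $\mu$ is Lebesgue measure plus a unit mass at the baseline time $0$. The \emph{$J$-partition} of $[0,1]$ has the cells $\{0\}$ and $((i-1)/J,i/J]$, $i=1,\dots,J$. An estimator is set to zero whenever it is undefined.

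\subsection{Convex Estimation with Pseudo-Labels}\label{sec:convex}

Let
\[
\ell(\Upsilon)=\log{\Pr}_\Upsilon(D_{1:m},Z_{1:m}\mid T),\qquad
\ell_Z(\Upsilon)=\log{\Pr}_\Upsilon(Z_{1:m}\mid T),
\]
with gradients $\dot\ell$ and $\dot\ell_Z$. We first ignore the markers and take $\tilde\Upsilon$ to maximize $\Pn\ell_Z$ over $\mathcal Y$.

For $z\in\mathcal D^m$, let $A_j(z)$ be the vector with entries $\Pr_\Upsilon(Z_{1:m}=z\mid D_j=k,T)$, $k\in\mathcal D$. Define a weight and a pseudo-label for visit $j$ by
\[
B_j=\sum_zA_j(z)A_j(z)^\top,\qquad w_j=\det B_j\ge0,\qquad Y_j=\mathrm{adj}(B_j)A_j(Z_{1:m}),
\]
where $\mathrm{adj}$ is the adjugate. The labels are independent of $X_j$ given $(D_j,T)$. Hence, at $\Upsilon^o$,
\begin{equation}\label{eq:unbiased}
\E(Y_j\mid D_j,X_j,T)=\mathrm{adj}(B_j)B_j\iota_{D_j}=w_j\iota_{D_j}.
\end{equation}
This is the loss correction of \citet{natarajan2013} and \citet{vanrooyen2018}, applied to the entire label sequence. Using the adjugate keeps $w_j$ and $Y_j$ bounded and smooth at schedules where $B_j$ is singular.

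Let $\tilde w_j$ and $\tilde Y_j$ be these quantities at $\tilde\Upsilon$. Let $s$ and $L$ be the smoothness index and the bound in Condition (C3). Put $J=\lceil n^{1/(2s+1)}\rceil$, and let $\mathcal A_n$ be the space of piecewise polynomials of degree less than $s$ on the $J$-partition. We define $\tilde\theta=(\tilde\Upsilon,\tilde\alpha,\tilde\beta)$ through the convex program
\begin{equation}\label{eq:convex}
(\tilde\alpha,\tilde\beta)\in\mathop{\arg\min}_{\alpha\in\mathcal A_n,\ \|\alpha\|_\infty\le2L,\ \beta}\
\Pn\sum_{j=1}^m\{\tilde w_j\Phi(f_j)-\tilde Y_j^\top f_j\}+\lambda|\beta|_1 .
\end{equation}

\subsection{Variable Selection and the Efficient Update}\label{sec:update}

For a threshold $\tau_n$, put $\hat S=\{l:|\tilde\beta_{(l)}|>\tau_n\}$. We set the other columns of $\hat\beta$ to zero and discard their markers. A \emph{refit} on $n'$ subjects means the procedure of Section~\ref{sec:convex} with the retained markers and $\lambda=C_\lambda/\sqrt{n'}$, where $C_\lambda$ is the constant in Theorem~\ref{thm:rate}. The intercept estimate $\hat\alpha$ comes from a refit on the whole sample. It remains to estimate the vector $\vartheta$ that consists of $\Upsilon$ and the retained coefficients.

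Let $\bbH$ be the Hilbert space of directions $\delta=(u,h,b)$ for $(\Upsilon,\alpha,\beta)$, with $\|\delta\|^2=|u|^2+\|h\|^2+|b|^2$. Put $\delta_j=h(T_j)+bX_j$. Let $\bbV$ be the product Hilbert space of triples $v=(\delta,\delta',g)$, where $\delta,\delta'\in\bbH$ and $g$ is a vector function in $L_2(\mu)$. Define
\begin{align}
U_\theta v={}&\E_\theta\Big[u^\top\dot\ell+\sum_j\delta_j^\top\{\iota_{D_j}-\sigma(f_j)\}+\sum_jg(T_j)^\top\{\iota_{D_j}-q(T_j)\}\ \Big|\ O\Big]\nonumber\\
&+u'^\top\dot\ell_Z+\sum_j\delta_j'^\top\{Y_j-w_j\sigma(f_j)\},\label{eq:U}
\end{align}
with all terms evaluated at $\theta$. The posterior weight of a path $D_{1:m}$ is proportional to
\begin{equation}\label{eq:post}
e^{\ell(\Upsilon)}\prod_j\sigma_{D_j}(f_j)/q_{D_j}(T_j).
\end{equation}
These are the weights of the adaptive forward-backward algorithm of \citet{cai2024}, and they do not involve $G$. The function $U_\theta v$ has mean zero under $(\theta,G)$ for every $G$ satisfying \eqref{eq:model}. The first line of \eqref{eq:U} will supply efficiency. The second keeps the equations well conditioned.

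Put $J_1=\lceil n^{3/10}\rceil$ and $J_2=J_1^2$. Let $\bbH_n\subset\bbH$ and $\bbV_n\subset\bbV$ be the subspaces in which all functions are constant on the cells of the $J_2$-partition. For a vector $a$ of the same length as $\vartheta$, write $\langle a,\delta\rangle=a^\top(u,b)$. Split the subjects into four equal folds, discarding at most three subjects, and denote the fold averages by $\bbP^{(1)},\dots,\bbP^{(4)}$.

\begin{enumerate}
\item Refit on the first fold to obtain $\check\Upsilon$ and $\check\beta$.
\item With $\check Y_j$ evaluated at $\check\Upsilon$, define on each cell $E$ of the $J_1$-partition
\begin{equation}\label{eq:cell}
\check\alpha_k=\log\frac{\bbP^{(2)}\sum_jI(T_j\in E)\check Y_{jk}}{\bbP^{(2)}\sum_jI(T_j\in E)\check Y_{j0}\exp(\check\beta_k^\top X_j)} .
\end{equation}
Put $\check\theta=(\check\Upsilon,\check\alpha,\check\beta)$.
\item Let $\hat\Sigma(v,v)=\bbP^{(3)}(U_{\check\theta}v)^2$ and $\hat\Gamma(v,\delta)=-\bbP^{(3)}\partial_\delta U_{\check\theta}v$, where $\partial_\delta$ differentiates in $\theta$ along a direction $\delta\in\bbH$. Let $\hat v_a$ minimize
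\begin{equation}\label{eq:qp}
\hat\Sigma(v,v)+\|v\|^2/\log n\quad\text{over }v\in\bbV_n\text{ with }\hat\Gamma(v,\cdot)=\langle a,\cdot\rangle\text{ on }\bbH_n .
\end{equation}
\item Estimate $a^\top\vartheta$ by $a^\top\check\vartheta+\bbP^{(4)}U_{\check\theta}\hat v_a$.
\end{enumerate}
In orthonormal coordinates, with $W=\hat\Sigma+\mathrm{Id}/\log n$ and $a$ regarded as an element of $\bbH_n$,
\begin{equation}\label{eq:closed}
\hat v_a=W^{-1}\hat\Gamma(\hat\Gamma^\top W^{-1}\hat\Gamma)^{-1}a .
\end{equation}
This is linear in $a$, so the last step defines a vector estimate. Its average over the four cyclic rotations of the folds is $\hat\vartheta$. The symmetric matrix $\hat V$ is defined by letting $a^\top\hat Va$ be the corresponding average of $\hat\Sigma(\hat v_a,\hat v_a)$. The final estimator is $\hat\theta=(\hat\Upsilon,\hat\alpha,\hat\beta)$. The update combines optimally weighted sieve moments \citep{ai2003} with the use of separate folds for separate nuisance quantities \citep{newey2018}.

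\subsection{Prediction for Future Subjects}

For a new subject without diagnoses, the posterior law of the disease path is given by \eqref{eq:post} with the label factors omitted. The posterior and Viterbi rules of \citet{cai2024} therefore apply to our estimates without change.

\section{Large Sample Properties}\label{sec:theory}

The number of states, $\Upsilon^o$ and the law of the visits are fixed. The dimension $p$ and $(\alpha^o,\beta^o,G)$ may change with $n$. We measure error by $\dist(\theta,\theta')=\|\theta-\theta'\|$. This is the metric of \citet{cai2024}, enlarged by the error in the baseline intercept.

Let $\omega_0,\dots,\omega_K$ be the rows of $\Omega^o$. Let $r$ be the smallest integer for which the tensor powers $\omega_0^{\otimes r},\dots,\omega_K^{\otimes r}$ are linearly independent. Then $r=1$ if $\Omega^o$ is nonsingular, and $r\le K$ if its rows are distinct.

The conditions in Appendix~\ref{app:cond} can be summarized as follows. Condition (C1) asks for distinct rows and a convention for naming the states. Condition (C2) asks that visits cover the study period and that some subjects have $r+1$ visits in the verified design, or $2r+1$ in the unverified design. Condition (C3) asks for sub-Gaussian markers, $s$-smooth intercepts and at most $p_0$ relevant markers. Condition (C4), used only for inference, asks that $F_{0,t},\dots,F_{K,t}$ be linearly independent. Every theorem holds in both designs.

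\begin{theorem}\label{thm:id}
Suppose (C1) to (C3) hold. If $(\theta,G')$ satisfies \eqref{eq:model}, with $\Upsilon\in\mathcal Y$ and $\alpha$ continuous, and gives the same law of $O$ as $(\theta^o,G)$, then $\theta=\theta^o$. Moreover, the information matrix $I_Z=P\dot\ell_Z\dot\ell_Z^\top$ at $\Upsilon^o$ is nonsingular.
\end{theorem}

The proof continues the label probabilities analytically to schedules with tied visits. There the problem becomes one of identifying a mixture from repeated draws, as in \citet{teicher1963} and \citet{vandermeulen2019}. We next determine the minimax rate. Put
\[
\eps_n^*=n^{-s/(2s+1)}+\sqrt{\frac{p_0\log(ep/p_0)}{n}},\qquad \eps_n=n^{-s/(2s+1)}+\lambda\sqrt{p_0}.
\]

\begin{theorem}\label{thm:rate}
Suppose (C1) and (C2) hold. Let $s>0$ and $1\le p_0\le p$, and let $\mathcal P_n$ be the class of models satisfying (C3).
\begin{enumerate}[label=(\alph*)]
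\item There is a constant $C_\lambda$, not depending on $n$, $p$ or $p_0$, with the following property. If $\lambda\ge C_\lambda\{\log(ep/p_0)/n\}^{1/2}$ and $\eps_n\to0$, then uniformly over $\mathcal P_n$,
\[
\dist(\tilde\theta,\theta^o)=O_p(\eps_n),\qquad|\tilde\Upsilon-\Upsilon^o|=O_p(n^{-1/2}).
\]
In particular, the smallest such $\lambda$ gives $\dist(\tilde\theta,\theta^o)=O_p(\eps_n^*)$.
\item If $L$ is large enough and $\eps_n^*\to0$, there is $c>0$ such that, for all large $n$,
\[
\inf_{\bar\theta}\sup_{\mathcal P_n}\Pr\{\dist(\bar\theta,\theta^o)\ge c\eps_n^*\}\ge1/4 .
\]
This holds even if $\bar\theta$ may use $\Upsilon^o$ and the true states at all visits.
\end{enumerate}
\end{theorem}

Thus the absence of true labels does not affect the rate. The lower bound also holds in the original metric of \citet{cai2024}. The choice $\lambda=C_\lambda\{\log(ep)/n\}^{1/2}$ requires no knowledge of $p_0$ and is rate optimal when $p_0\le p^{1-c}$ for some $c>0$. Part (a) uses only that $X_j$ has the law $F_{D_j,T_j}$ given $(T,D_{1:m},Z_{1:m})$, so it remains valid under arbitrary residual dependence between the markers at different visits.

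For the oracle properties, let $S$ be the set of nonzero columns of $\beta^o$, and let $p_0=|S|\ge1$. Let $\vartheta^o$ consist of $\Upsilon^o$ and these columns.

\begin{theorem}\label{thm:oracle}
In addition to the assumptions of Theorem~\ref{thm:rate}(a), suppose that $s\ge1$, $p_0^2\log n=o(n)$, $\eps_n=o(\tau_n)$ and $\min_{l\in S}|\beta^o_{(l)}|\ge2\tau_n$. Then the following hold.
\begin{enumerate}[label=(\alph*)]
\item Selection consistency: $\Pr(\hat S=S)\to1$.
\item Oracle rates: $|\hat\Upsilon-\Upsilon^o|=O_p(n^{-1/2})$, $|\hat\beta-\beta^o|=O_p(\sqrt{p_0/n})$, and
\[
\dist(\hat\theta,\theta^o)=O_p\big(n^{-s/(2s+1)}+\sqrt{p_0/n}\big).
\]
\item Asymptotic normality: if (C4) also holds, then for every sequence of unit vectors $a$,
\[
\sqrt n\,a^\top(\hat\vartheta-\vartheta^o)\big/(a^\top\hat Va)^{1/2}\to N(0,1)\quad\text{in distribution}.
\]
\end{enumerate}
\end{theorem}

When $S$ and its coefficients are fixed, the growth and signal conditions hold whenever $\log p=o(n)$. One may take $\lambda=C_\lambda\{\log(ep)/n\}^{1/2}$ and $\tau_n=\lambda^{1/2}$.

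We assess efficiency in the oracle model, where $S$ is known but $\vartheta$, $\alpha$ and $G$ are not. A \emph{submodel} is a path $(\theta_\epsilon,G_\epsilon)$ through the truth in this model that is differentiable in quadratic mean, satisfies (C3) with a common constant, and has $\theta_\epsilon=\theta^o+\epsilon\delta+o(\epsilon)$ uniformly in time.

\begin{theorem}\label{thm:eff}
Suppose the assumptions of Theorem~\ref{thm:oracle}(c) hold. Then $\vartheta$ has an efficient influence function $\psi$ in the oracle model. If the joint law of the visits, labels and relevant markers does not change with $n$, then
\[
\sqrt n(\hat\vartheta-\vartheta^o)=\sqrt n\,\Pn\psi+o_p(1),\qquad\hat V\to P\psi\psi^\top\ \text{in probability}.
\]
If this law changes with $n$, and in particular if $p_0\to\infty$, the same conclusions hold for every unit contrast $a^\top\vartheta$ that satisfies the approximation condition \eqref{eq:approx}.
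\end{theorem}

In the first case the irrelevant markers may still grow in number, and $t\mapsto G_t$ need only be measurable. Condition \eqref{eq:approx} asks that step functions approximate the least favorable direction, with no requirement on the rate.

\section{Discussion}\label{sec:disc}

In the generative-discriminative model, repeated surrogate labels can take the place of a gold standard. They identify the classifier and give the minimax rate of the fully labeled problem. With the update of Section~\ref{sec:update}, they also support efficient inference after selection from a very large pool of markers.

Our theorems concern the estimator proposed here, not the pseudo-EM estimator of \citet{cai2024}. Our regularity conditions are formulated separately from those in their supplement, and we do not claim that either list implies the other. The tuning depends on $s$, $L$ and $C_\lambda$. We do not claim that the signal-strength condition or the required numbers of visits are sharp. The constants deteriorate as rows of $\Omega^o$ approach each other, so autopsies may remain valuable in samples of realistic size, and we have not studied finite-sample performance. Finally, the visit times are assumed to be independent of the disease. Allowing follow-up to end because of progression would be a useful extension.

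\appendix

\section{Regularity Conditions}\label{app:cond}

\begin{enumerate}[label=(C\arabic*)]
\item Prespecified transitions and emissions may be infeasible. The set $\mathcal Y$ is compact and convex, with $\Upsilon^o$ in its interior. On $\mathcal Y$, all $\pi_k$, all feasible transition intensities and all feasible emission probabilities are positive. The rows of $\Omega^o$ are distinct. In the unverified design, $\mathcal Y$ contains no other parameter obtained from $\Upsilon^o$ by permuting the latent states.

\item The number of visits is bounded. The measure $\Lambda(E)=P\sum_jI(T_j\in E)$ has a $\mu$-density that is bounded and bounded away from zero. For some $m_0$ with $\Pr(m=m_0)>0$, the vector $T_{2:m_0}$ has a Lebesgue density given $m=m_0$. Here $m_0\ge r+1$ in the verified design and $m_0\ge2r+1$ in the unverified design. In the unverified design with $r\ge2$, this density is bounded away from zero on $\{0<t_2<\dots<t_{m_0}<1\}$.

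\item For a constant $L\ge1$, the function $\alpha^o$ has $s$-H\"older norm at most $L$, and $|\beta^o|\le L$. At most $p_0$ columns of $\beta^o$ are nonzero. For all $t$ and all unit vectors $y\in\bbR^p$,
\[
\int\exp\{(y^\top x)^2/L^2\}\,dG_t(x)\le2,\qquad\mathrm{Var}_{G_t}(y^\top X)\ge1/L .
\]

\item With $f^o=\alpha^o(t)+\beta^ox$, the smallest eigenvalue of $\int\sigma(f^o)\sigma(f^o)^\top dG_t$ is at least $1/L$ for all $t$.
\end{enumerate}

The last requirement of (C1) only names the states. It holds, for example, if $e_{kk}>e_{lk}$ for all $l\ne k$ throughout $\mathcal Y$. The H\"older norm is the sum of the supremum norms of the derivatives of order less than $s$, plus the H\"older constant of the highest one with exponent $s-\lceil s\rceil+1$.

\section{Lemmas and Proofs}\label{app:proofs}

Positive constants $c,C$ may depend on $s$, $L$, $\mathcal Y$, $\Upsilon^o$ and the visit law, but not on $n$, $p$ or $p_0$. Unless indicated otherwise, $w_j$, $Y_j$ and $q$ are evaluated at $\Upsilon^o$. Conditions (C1) to (C3) are in force.

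\subsection{Preliminaries}

\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=(\alph*)]
\item On $\mathcal Y$, we have $q_k\ge c$, and $w_j$ and $Y_j$ are bounded. The first three $\Upsilon$-derivatives of $\ell$, $\ell_Z$, $\log q_k$, $w_j$ and $Y_j$ are bounded uniformly over feasible data.
\item For some $c_0>0$, the measures $\Lambda_w(E)=P\sum_jw_jI(T_j\in E)$ and $E\mapsto P\sum_jI(w_j\ge c_0,T_j\in E)$ lie between $c\mu$ and $C\mu$.
\item For some $C_0$, and for all $t$, vectors $y$ and matrices $b$,
\[
G_t\{x:\ |y+bx|\ge c(|y|+|b|),\ |\alpha^o(t)+\beta^ox|\le C_0\}\ge c .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $q_k(t)\ge\pi_ke^{R_{kk}}\ge c$. Hence $A_j$, $w_j$ and $Y_j$ are smooth in $(\Upsilon,T)$ on a compact set that includes tied visit times. Suppose the shortest feasible path from $k$ to $l$ has $d$ jumps. The exponential series shows that $t^{-d}(e^{tR})_{kl}$ is smooth and positive on $[0,1]\times\mathcal Y$. Therefore $\log(e^{tR})_{kl}$, and hence $\ell$, has bounded $\Upsilon$-derivatives. The derivatives of $\ell_Z$ are polynomials in posterior moments of the derivatives of $\ell$, so they are bounded too.

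(b) The upper bounds follow from (a) and (C2). The weight $w_j$ is positive if some subvector of the labels has linearly independent conditional laws given $D_j=0,\dots,K$. In the verified design take $Z_m$, whose conditional laws are the rows of the invertible matrix $e^{(T_m-T_j)R}$. In the unverified design with $r=1$, take $Z_j$. In both cases compactness gives $w_j\ge c$.

In the remaining case, let $w(t,t')$ be the weight of a visit at $t$ when the other visits are at $0$ and at $t'\in[0,1]^{m_0-2}$. This function is continuous, because reordering tied labels does not change $B_j$. It is positive at $t'=(t,\dots,t)$, where $D(t)$ emits at least $r$ labels. So $\int w(t,t')\,dt'$ is continuous and positive on $[0,1]$. Similarly, $w_1>0$ when all visits are near $0$. The lower bound on the visit density now gives $\Lambda_w\ge c\mu$. For the second measure, use $w_j\le c_0+CI(w_j\ge c_0)$ with $c_0$ small.

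(c) Choose the row $k$ that maximizes $v_k=y_k^2+|b_k|^2$, and put $\xi=y_k+b_k^\top X$ with $X\sim G_t$. By (C3), $\E\xi^2\ge|b_k|^2/L$ and $|y_k|\le(\E\xi^2)^{1/2}+C|b_k|$. Thus $\E\xi^2\ge cv_k$, while $\E\xi^4\le Cv_k^2$. The Paley--Zygmund inequality bounds the probability of the first event from below. By Chebyshev's inequality, the second event fails with at most half that probability when $C_0$ is large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:id}}

Let $\Omega_r$ be the matrix with rows $\omega_k^{\otimes r}$. Its rows are independent exactly when there are polynomials $Q_k$ of degree at most $r$ with $Q_k(\omega_l)=I(k=l)$, since polynomials on the simplex can be made homogeneous. For distinct $\omega_k$, products of $K$ affine functions have this interpolation property. This proves $r\le K$.

Given $m=m_0$, each label probability is a real analytic function of $(t_2,\dots,t_{m_0})$. If two such functions agree on a set of positive measure, they agree everywhere, including at tied times. If $u^\top I_Zu=0$, the same argument shows that the derivative of each label probability along $u$ vanishes at all schedules. We denote derivatives along such a $u$ by a dot, and omit the superscript on the true parameter.

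\emph{Verified design.} Put all visits at $0$. The law of $(Z_1,Z_{m_0})$ gives the vectors $\pi_k\omega_k$. This determines $(\pi,\Omega)$ and forces $\dot\pi=0$ and $\dot\Omega=0$. Now move the last visit to time $t$. The joint law of $Z_{1:r}$ and $Z_{m_0}$ is the matrix $\Omega_r^\top\diag(\pi)e^{tR}$. The factor $\Omega_r^\top\diag(\pi)$ has a left inverse. Differentiating at $t=0$ therefore determines $R$ and gives $\dot R=0$.

\emph{Unverified design.} With all visits at $0$, the label law determines $\sum_k\pi_kQ(\omega_k)$ for every polynomial $Q$ of degree at most $2r+1$. Let $(\pi',\Omega')$ give the same values, and put $N_{lk}=Q_k(\omega_l')$. Taking $Q(x)=Q_k(x)Q_{k'}(x)$ and $Q(x)=x_zQ_k(x)Q_{k'}(x)$ gives
\[
N^\top\diag(\pi')N=\diag(\pi),\qquad N^\top\diag(\pi'_l\omega'_{lz})N=\diag(\pi_k\omega_{kz}).
\]
Thus $N$ is invertible, and $\diag(\omega'_{lz})N=N\diag(\omega_{kz})$ for every $z$. Hence $N_{lk}\ne0$ implies $\omega_l'=\omega_k$. Each column of $N$ is nonzero, so the rows of $\Omega'$ are a permutation of those of $\Omega$. After this permutation $N$ is the identity and $\pi'=\pi$.

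For the derivative, we have
\[
\sum_l\{\dot\pi_lQ(\omega_l)+\pi_l\nabla Q(\omega_l)^\top\dot\omega_l\}=0 .
\]
The choice $Q(x)=Q_k(x)^2(x_z-\omega_{kz})$ gives $\dot\omega_{kz}=0$. The choice $Q=Q_k$ then gives $\dot\pi_k=0$. Finally, $r$ labels at time $0$ and $r$ labels at time $t$ have joint law $\Omega_r^\top\diag(\pi)e^{tR}\Omega_r$. As before, this determines $R$ and gives $\dot R=0$. Condition (C1) excludes a nontrivial permutation.

In both designs, $\Upsilon$ is therefore identified by the labels and $I_Z$ is nonsingular. By \eqref{eq:unbiased}, for every Borel set $B$,
\[
\E\{Y_{jk}I(X_j\in B)\mid T\}=w_jq_k(T_j)F_{k,T_j}(B).
\]
By Lemma~\ref{lem:basic}(b), this determines $F_{k,t}$ for $\mu$-almost all $t$. For such $t$, we obtain $\alpha(t)+\beta x=\alpha^o(t)+\beta^ox$ for $G_t$-almost all $x$. The variance bound in (C3) gives $\beta=\beta^o$, and continuity gives $\alpha=\alpha^o$. \qed

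\subsection{Proof of Theorem~\ref{thm:rate}}

In this subsection $\Delta=(h,b)$ has $h\in\mathcal A_n$, and $\Delta_j=h(T_j)+bX_j$. Put
\[
\|\Delta\|_n^2=\Pn\sum_j|\Delta_j|^2,\qquad\chi_j=I(w_j\ge c_0,\ |f_j^o|\le C_0).
\]

\begin{lemma}\label{lem:emp}
Let $\lambda$ be as in Theorem~\ref{thm:rate}(a), with $C_\lambda\ge1$ sufficiently large.
\begin{enumerate}[label=(\alph*)]
\item With probability tending to one, for all $\Delta$,
\[
\|\Delta\|_n\le C(\|\Delta\|+\lambda|b|_1),\qquad\Pn\sum_j\chi_j|h(T_j)|^2\ge c\|h\|^2 .
\]
\item Let $\xi_j$ be vectors bounded by a given constant, with $\E(\xi_j\mid T,X_j)=0$ and with $(O,\xi_{1:m})$ i.i.d.\ across subjects. There is a random variable $\zeta$ with $\E\zeta^2\le C\eps_n^2$ such that, for all $\Delta$,
\[
\Big|\Pn\sum_j\xi_j^\top\Delta_j\Big|\le\zeta\|\Delta\|+\lambda|b|_1/4 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take an orthonormal basis of $\mathcal A_n$ whose elements are supported on single cells and bounded by $C\sqrt J$. The Gram matrices, with or without the weights $\chi_j$, are block diagonal with blocks of bounded size. By Lemma~\ref{lem:basic}(b,c), their expectations have eigenvalues in $[c,C]$. One subject contributes to an entry a term whose size and variance are at most $CJ$. By Bernstein's inequality, the largest entrywise deviation is $O_p\{(J\log n/n)^{1/2}\}=o_p(1)$. This proves both bounds for $h$.

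For $b$, let $k=\min(p,\lceil\lambda^{-2}\rceil)$. For large $n$ we have $k\ge p_0$, so $k\log(ep/k)\le2n$. Fix $j$ and write $\|y\|_{n,j}^2=\Pn I(j\le m)(y^\top X_j)^2$. For a unit vector $y$, Markov's inequality and (C3) give $\Pr(\|y\|_{n,j}^2>xL^2)\le2^ne^{-nx}$. Take $1/2$-nets of the unit spheres on all supports of size $k$. Together they have at most $\binom pk5^k\le e^{6n}$ points. Hence, with probability tending to one, $\|y\|_{n,j}\le C|y|$ for all $k$-sparse $y$. If $k=p$ we are done. Otherwise, split a general $y$ into blocks of $k$ coordinates in decreasing order of magnitude. This gives $\|y\|_{n,j}\le C(|y|+k^{-1/2}\sum_l|y_l|)$. Apply this bound to the rows of $b$.

(b) The coefficient vector of $h\mapsto\Pn\sum_j\xi_j^\top h(T_j)$ has expected squared norm at most $CJ/n$. Put $\Xi=\Pn\sum_j\xi_jX_j^\top$. Its entries are averages of centered sub-Gaussian variables, so $\Pr(|\Xi_{(l)}|>x)\le Ce^{-cnx^2}$. For large $C_\lambda$, integration gives
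\[
\E\zeta_1^2\le\frac{Cp}{n}e^{-cn\lambda^2/16}\le\frac{Cp_0}{n},\qquad\text{where }\zeta_1^2=\sum_l(|\Xi_{(l)}|-\lambda/4)_+^2 .
\]
The claim follows from $\sum_l|\Xi_{(l)}||b_{(l)}|\le\zeta_1|b|+\lambda|b|_1/4$ and $(J+p_0)/n\le C\eps_n^2$.
\end{proof}

The use of a penalty of order $\{\log(ep/p_0)/n\}^{1/2}$ follows \citet{bellec2018}. The curvature bound below uses the small-ball method of \citet{mendelson2015}.

\medskip\noindent\emph{Proof of part (a).}
By Theorem~\ref{thm:id} and Lemma~\ref{lem:basic}(a), the label likelihood is smooth with bounded derivatives on a compact set, identifies the interior point $\Upsilon^o$, and has nonsingular information there. Hence $|\tilde\Upsilon-\Upsilon^o|=O_p(n^{-1/2})$ \citep[Theorems 5.7 and 5.23]{vdv1998}.

Taylor expansion on each cell gives $\alpha_n\in\mathcal A_n$ with $\|\alpha_n-\alpha^o\|_\infty\le CJ^{-s}$. This function is feasible in \eqref{eq:convex} for large $n$. Put $f_{nj}=\alpha_n(T_j)+\beta^oX_j$. Let $\mathcal C$ be the set of $\Delta$ for which $(\alpha_n+h,\beta^o+b)$ is feasible and has objective value no larger than that of $(\alpha_n,\beta^o)$. This set is closed and convex, and it contains $0$. It suffices to show that its radius is $O_p(\eps_n)$, which also gives the existence of a minimizer.

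Define
\[
\mathcal N(\Delta)^2=\Pn\sum_j\chi_j(|\Delta_j|\wedge1)^2 .
\]
The function $\Phi$ is strongly convex on bounded subsets of $\{f_0=0\}$, and its first-order Taylor remainder is nondecreasing along rays. Also $\tilde w_j\ge c_0\chi_j/2$ for all visits with probability tending to one. On this event,
\[
\Pn\sum_j\tilde w_j\{\Phi(f_{nj}+\Delta_j)-\Phi(f_{nj})-\sigma(f_{nj})^\top\Delta_j\}\ge c\,\mathcal N(\Delta)^2 .
\]
For the linear term, put $\xi_j=w_j\sigma(f_j^o)-Y_j$. By \eqref{eq:unbiased}, Lemma~\ref{lem:emp}(b) applies to $\xi_j$. The vector $\tilde w_j\sigma(f_{nj})-\tilde Y_j$ differs from $\xi_j$ by $O_p(\eps_n)$, uniformly over all visits. By Lemma~\ref{lem:emp}(a), this difference contributes at most $O_p(\eps_n)(\|\Delta\|+\lambda|b|_1)$. For the penalty, $|\beta^o|_1-|\beta^o+b|_1\le2\sqrt{p_0}|b|-|b|_1$. Combining these bounds, for every $\eta>0$ there is $C'$ such that, with probability at least $1-\eta$ for large $n$,
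\begin{equation}\label{eq:basic}
c\,\mathcal N(\Delta)^2+\lambda|b|_1/2\le C'\eps_n\|\Delta\|\qquad\text{for all }\Delta\in\mathcal C .
\end{equation}

Let $\rho=C''\eps_n$, with $C''$ to be chosen. Suppose \eqref{eq:basic} holds and $\mathcal C$ has radius larger than $\rho$. By convexity, $\mathcal C$ then meets the deterministic set
\[
\mathcal K=\{\Delta:\ \|\Delta\|=\rho,\ \|h\|_\infty\le4L,\ \lambda|b|_1\le2C'\eps_n\rho\}.
\]
We give two lower bounds for $\mathcal N$, uniformly on $\mathcal K$. First, $|h|\wedge1\ge|h|/(4L)$, and $y\mapsto|y|\wedge1$ is subadditive. Minkowski's inequality and Lemma~\ref{lem:emp}(a) give
\begin{equation}\label{eq:curv1}
\mathcal N(\Delta)\ge c\|h\|-C|b|-o(\rho).
\end{equation}
Second, since $m$ is bounded and $\rho\le1$ for large $n$, the Cauchy--Schwarz inequality gives
\[
\mathcal N(\Delta)\ge c\,\Pn\sum_{j,k}\chi_j(|\Delta_{jk}|\wedge\rho).
\]
By Lemma~\ref{lem:basic}(b,c) and $|b|\le\rho$, the expectation of the right side is at least $c|b|$. The maps $x\mapsto\chi_j(|x|\wedge\rho)$ are contractions that vanish at $0$. For each $(j,k)$, symmetrization and contraction \citep[Theorem 4.12]{ledoux1991} bound the expected uniform deviation by
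\[
C\,\E\sup_{\mathcal K}|\Pn\,\varsigma\,I(j\le m)\Delta_{jk}|,
\]
where the $\varsigma$ are independent random signs. By Lemma~\ref{lem:emp}(b), this is $O(\eps_n\rho)$. Therefore
\begin{equation}\label{eq:curv2}
\mathcal N(\Delta)\ge c|b|-o_p(\rho).
\end{equation}

Together, \eqref{eq:curv1} and \eqref{eq:curv2} give $\rho\le\|h\|+|b|\le C\mathcal N(\Delta)+o_p(\rho)$. So with probability tending to one, $\mathcal N\ge c\rho$ on $\mathcal K$, with $c$ not depending on $C'$ or $C''$. Inequality \eqref{eq:basic} would then give $cC''\le C'$, which fails for large $C''$. Hence $\mathcal C$ has radius $O_p(\eps_n)$. All the bounds are uniform over $\mathcal P_n$. \qed

\medskip\noindent\emph{Proof of part (b).}
Let $x_0$ be the first unit vector of $\bbR^p$, and take $F_{k,t}=N(\phi(t)x_0+\beta_k,\mathrm{Id})$. Here $\beta_k=0$ for $k\ne1$, the vector $\beta_1$ is $p_0$-sparse with $|\beta_1|\le1$, and $\phi$ has $s$-H\"older norm at most one. Then \eqref{eq:model} holds with $G_t=\sum_kq_k(t)F_{k,t}$ and
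\[
\alpha_k(t)=\log\{q_k(t)/q_0(t)\}-\phi(t)\beta_k^\top x_0-|\beta_k|^2/2 .
\]
Condition (C3) holds when $L$ is large. Reveal all true states. By Fano's inequality, if $N\ge4$ laws have pairwise Kullback--Leibler divergence at most $(\log N)/4$, then every test among them has maximal error probability at least $1/4$. Let $\kappa>0$ be a small constant.

First fix $\beta_1=x_0$. The standard construction with disjoint bumps \citep[Section 2.6.1]{tsybakov2009} gives $N\ge e^{cJ}$ admissible functions $\phi$. They vanish at $0$, and their pairwise distances lie between $c\kappa J^{-s}$ and $C\kappa J^{-s}$. The intercepts $\alpha_1$ have the same pairwise distances. The divergences are at most $Cn\kappa^2J^{-2s}\le C\kappa^2J$. This gives the lower bound $cn^{-s/(2s+1)}$.

Next fix $\phi=0$, and put $H=p_0\log(ep/p_0)$. The unit ball contains $N\ge\max(4,e^{cH})$ vectors that are $p_0$-sparse and have pairwise distances at least $c$. For $p_0\le p/4$ and large $H$, this is the sparse Varshamov--Gilbert bound \citep[Lemma 4.10]{massart2007}. In the other cases, a volume argument in $\bbR^{p_0}$ suffices. Let $\beta_1$ range over these vectors multiplied by $\kappa\sqrt{H/n}$. The divergences are at most $C\kappa^2H$, which gives the lower bound $c\sqrt{H/n}$. The larger of the two bounds is at least $c\eps_n^*$. \qed

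\subsection{Lemmas for the Efficient Update}

From now on, the estimators and the spaces $\bbH$ and $\bbV$ use only the markers in $S$. These markers again satisfy \eqref{eq:model} and (C3). Put
\[
\Sigma_\theta(v,v)=P(U_\theta v)^2,\qquad\Gamma_\theta(v,\delta)=-P\partial_\delta U_\theta v,
\]
and omit the subscript at $\theta^o$. Write $\|\delta\|_\infty=|u|+\|h\|_\infty+|b|$ and
\[
[\delta]=|u|+\sum_j\{|h(T_j)|+|bX_j|\},\qquad[(\delta,\delta',g)]=[\delta]+[\delta']+\sum_j|g(T_j)| .
\]

\begin{lemma}\label{lem:U}
\begin{enumerate}[label=(\alph*)]
\item For $\Upsilon\in\mathcal Y$ and all $v\in\bbV$ and $\delta,\bar\delta\in\bbH$,
\[
|U_\theta v|\le C[v],\qquad|\partial_\delta U_\theta v|\le C[v][\delta],\qquad|\partial_\delta\partial_{\bar\delta}U_\theta v|\le C[v][\delta][\bar\delta].
\]
Moreover, $P([v]^2[\delta]^k)\le C\|v\|^2\|\delta\|_\infty^k$ for $k=0,2,4$.
\item For each $\delta\in\bbH$ there is $v\in\bbV$ with $\|v\|\le C\|\delta\|$ and $\Gamma(v,\delta)\ge c\|\delta\|^2$. If $\delta\in\bbH_n$, one can take $v\in\bbV_n$.
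\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $U_\theta v$ is a linear combination of the coordinates of $u$, $h(T_j)$, $bX_j$, their primed versions, and $g(T_j)$. The coefficients depend on $\theta$ only through $(\Upsilon,f_1,\dots,f_m)$. By Lemma~\ref{lem:basic}(a), the logarithm of \eqref{eq:post} has bounded derivatives in these variables, and so the normalized weights do too. Hence the coefficients and their first two derivatives are bounded. For the moment bound, condition on $T$, use (C3), and then use $\Lambda\le C\mu$.

(b) Take $v=(0,(C_1u,h,b),0)$. Then
\[
\Gamma(v,\delta)\ge C_1u^\top I_Zu+P\sum_jw_j\delta_j^\top\nabla^2\Phi(f_j^o)\delta_j-C|u|(\|h\|+|b|),
\]
where $C$ does not depend on $C_1$. By Lemma~\ref{lem:basic}(b,c), the middle term is at least $c(\|h\|^2+|b|^2)$. Since $I_Z$ is nonsingular, a large $C_1$ gives the claim.
\end{proof}

Thus the matrix of $\Gamma$ on $\bbV_n\times\bbH_n$ has full column rank, with singular values in $[c,C]$. In particular,
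\begin{equation}\label{eq:onto}
\text{each linear form $\varphi$ on $\bbH_n$ equals $\Gamma(v,\cdot)$ for some $v\in\bbV_n$ with $\|v\|\le C\|\varphi\|$.}
\end{equation}

\begin{lemma}\label{lem:info}
Suppose (C4) holds. There is a linear map $\mathsf v:\bbH\to\bbV$ of norm at most $C$ such that, with $\mathsf S\delta=U\mathsf v(\delta)$,
\begin{equation}\label{eq:identity}
\Gamma(v,\delta)=P(Uv\cdot\mathsf S\delta)\qquad\text{for all }v\in\bbV,\ \delta\in\bbH .
\end{equation}
For each $a$ there is a unique $\delta_a\in\bbH$ with $P(\mathsf S\delta_a\cdot\mathsf S\delta)=\langle a,\delta\rangle$ for all $\delta$. It satisfies $\|\delta_a\|\le C|a|$, and $\psi_a=\mathsf S\delta_a$ is the efficient influence function of $a^\top\vartheta$.
\end{lemma}

\begin{proof}
Consider any submodel, with laws $P_\epsilon$, direction $\delta$ and score $\dot l$. Let $v$ have bounded component functions. We have $P_\epsilon U_{\theta_\epsilon}v=0$, and Lemma~\ref{lem:U}(a) gives $\epsilon^{-1}PU_{\theta_\epsilon}v\to-\Gamma(v,\delta)$. Also
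\[
\epsilon^{-1}(P_\epsilon-P)U_{\theta_\epsilon}v=\int\frac{\sqrt{dP_\epsilon}-\sqrt{dP}}{\epsilon}\cdot U_{\theta_\epsilon}v\,(\sqrt{dP_\epsilon}+\sqrt{dP})\to P(\dot l\,Uv).
\]
Indeed, the first factor converges in $L_2$. The second is bounded in $L_2$ and converges locally in measure, so it converges weakly. By density of bounded functions,
\begin{equation}\label{eq:anypath}
\Gamma(v,\delta)=P(\dot l\,Uv)\qquad\text{for all }v\in\bbV .
\end{equation}

We now construct a submodel for each $\delta=(u,h,b)$ with $h$ infinitely differentiable. Put $\theta_\epsilon=\theta^o+\epsilon\delta$, with linear predictor $f_\epsilon$ and state probabilities $q_\epsilon$. Define
\[
M_\epsilon(t)=\int\sigma(f_\epsilon)\sigma(f^o)^\top dG_t,\qquad\kappa_\epsilon=M_\epsilon^{-1}q_\epsilon,\qquad dG_{\epsilon,t}=\sigma(f^o)^\top\kappa_\epsilon(t)\,dG_t .
\]
Since $M_0\mathbf 1=q$, we have $\kappa_0=\mathbf 1$. By (C3) and (C4), $\kappa_\epsilon=\mathbf 1+\epsilon\dot\kappa+O(\epsilon^2)$ uniformly in $t$. Here $\dot\kappa(t)$ is linear in $(u,h(t),b)$ and bounded by $C(|u|+|h(t)|+|b|)$. For small $\epsilon$, the density $dG_{\epsilon,t}/dG_t$ lies in $[1/2,2]$. By construction $\int\sigma(f_\epsilon)\,dG_{\epsilon,t}=q_\epsilon(t)$, and summing the coordinates shows that $G_{\epsilon,t}$ has mass one. So \eqref{eq:model} holds, and (C3) holds with a larger constant.

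The complete-data log-likelihood is smooth in $\epsilon$, and its derivative has a sub-Gaussian envelope. The path is therefore differentiable in quadratic mean. With $\eta_k(t)=u^\top\nabla_\Upsilon\log q_k(t)$, the complete-data score is
\[
u^\top\dot\ell+\sum_j\big[\delta_j^\top\{\iota_{D_j}-\sigma(f_j^o)\}+\dot\kappa(T_j)^\top\sigma(f_j^o)-\eta(T_j)^\top\iota_{D_j}\big].
\]
Both $G_{\epsilon,t}$ and $q_\epsilon$ have total mass one, so $\dot\kappa^\top q=\eta^\top q=0$. Consequently
\[
\dot\kappa^\top\sigma-\eta^\top\iota_k=-\dot\kappa^\top(\iota_k-\sigma)+(\dot\kappa-\eta)^\top(\iota_k-q).
\]
The observed score is the conditional expectation of the complete-data score given $O$. It thus equals $U\mathsf v(\delta)$, where
\[
\mathsf v(\delta)=\big((u,h-\dot\kappa,b),\ 0,\ \dot\kappa-\eta\big).
\]
We subtract multiples of $\mathbf 1$ from the two functions to make their zeroth coordinates vanish. This does not change $U$, because the coordinates of $\iota_k-\sigma$ and of $\iota_k-q$ sum to zero. The formula defines a bounded linear map on all of $\bbH$. Smooth functions are dense in $L_2(\mu)$, so \eqref{eq:anypath} gives \eqref{eq:identity}.

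Lemma~\ref{lem:U} and \eqref{eq:identity} give $c\|\delta\|^2\le P(\mathsf S\delta)^2\le C\|\delta\|^2$. The Riesz representation theorem now provides $\delta_a$ and its bound. For any submodel, \eqref{eq:anypath} and \eqref{eq:identity} give
\[
P(\dot l\,\psi_a)=\Gamma(\mathsf v(\delta_a),\delta)=\langle a,\delta\rangle .
\]
So $\psi_a$ is an influence function. It is also an $L_2$ limit of scores of the submodels just constructed, and hence it is the efficient one.
\end{proof}

\begin{lemma}\label{lem:pilot}
If $s\ge1$ and $p_0=o(n)$, then $\|\check\theta-\theta^o\|_\infty=O_p(e_n)$, where $e_n=n^{-3/10}+\sqrt{p_0/n}$.
\end{lemma}

\begin{proof}
Theorem~\ref{thm:rate}(a) with $p=p_0$ gives the bound for $\check\Upsilon$ and $\check\beta$. Condition on the first fold, and suppose that $|\check\beta-\beta^o|\le1$. At the true parameters, \eqref{eq:unbiased} shows that the numerator and denominator in \eqref{eq:cell} have expectations
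\[
\int_Eq_k\,d\Lambda_w\qquad\text{and}\qquad\int_Ee^{-\alpha_k^o}q_k\,d\Lambda_w .
\]
Both are of exact order $\mu(E)$. Since $\alpha^o$ is Lipschitz, their log ratio is within $C/J_1$ of $\alpha_k^o$ on $E$. By Lemma~\ref{lem:basic}(a) and (C3), substituting the estimates changes each expectation by at most $C\mu(E)(|\check\Upsilon-\Upsilon^o|+|\check\beta-\beta^o|)$.

The summands have second and sixth moments at most $C\mu(E)$. By Rosenthal's inequality, each relative sampling error has sixth moment at most $C(J_1/n)^3$. The maximum over the cells is therefore $O_p(J_1^{2/3}n^{-1/2})=O_p(n^{-3/10})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}

By Theorem~\ref{thm:rate}(a), $|\tilde\beta-\beta^o|<\tau_n$ with probability tending to one. On this event $\hat S=S$, which proves (a). It therefore suffices to analyze the procedure with the deterministic set $S$ in place of $\hat S$. The rate for $\hat\alpha$ follows from Theorem~\ref{thm:rate}(a) with $p=p_0$. Our assumptions give $e_n^2\sqrt{\log n}=o(n^{-1/2})$, and in particular $e_n=o(n^{-1/4})$.

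\emph{Step 1: the estimated matrices.} Condition on the first two folds, and use orthonormal coordinates in $\bbV_n$ and $\bbH_n$. By the proof of Lemma~\ref{lem:U}(a), one subject contributes to $\hat\Sigma$ or $\hat\Gamma$ a bounded number of matrices $\xi xy^\top$ with $|\xi|\le C$. The vectors $x,y$ represent coordinates of forms such as $u$, $h(T_j)$ and $bX_j$. They have squared norm at most $C(J_2+\max_j|X_j|^2)$, and their second moment matrices have norm at most $C$.

By (C3) and Jensen's inequality,
\[
\Pr(\max_j|X_j|^2>J_2)\le C\exp\{-J_2/(L^2p_0)\}\le C\exp(-cn^{1/10}).
\]
Truncating on this event changes no subject's contribution, with probability tending to one. By the Cauchy--Schwarz inequality, it changes the mean by less than any power of $1/n$.

A truncated and centered contribution $Q$ has $\|Q\|$, $\|\E QQ^\top\|$ and $\|\E Q^\top Q\|$ at most $CJ_2$, and its dimensions are $O(n)$. The matrix Bernstein inequality \citep[Theorem 1.6]{tropp2012} then bounds the operator norm of the average by $O_p\{(J_2\log n/n)^{1/2}+J_2\log n/n\}$. Thus
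\begin{equation}\label{eq:op}
\|\hat\Sigma-\Sigma_{\check\theta}\|+\|\hat\Gamma-\Gamma_{\check\theta}\|=O_p(n^{-1/5}\sqrt{\log n}).
\end{equation}
By Lemmas~\ref{lem:U}(a) and \ref{lem:pilot}, $\|\Sigma_{\check\theta}-\Sigma\|+\|\Gamma_{\check\theta}-\Gamma\|=O_p(e_n)$.

\emph{Step 2: the weights.} For $|a|=1$, let $v_a$ solve \eqref{eq:qp} with $(\Sigma,\Gamma)$ in place of the estimates, and put $V_a=P(Uv_a)^2$. By \eqref{eq:onto}, there is a feasible point of bounded norm. Hence
\[
V_a\le C,\qquad\|v_a\|^2\le C\log n .
\]
The matrix $\Sigma+\mathrm{Id}/\log n$ has eigenvalues in $[1/\log n,C]$, and $\Gamma$ has singular values in $[c,C]$. So each factor in the population version of \eqref{eq:closed} has norm $O(\log n)$. Apply the identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$ to the two inverses. The errors in Step 1 are then amplified by at most a fixed power of $\log n$, and
\begin{equation}\label{eq:weights}
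\sup_{|a|=1}\|\hat v_a-v_a\|=O_p(n^{-1/6}),\qquad\sup_{|a|=1}|a^\top\hat Va-V_a|=o_p(1).
\end{equation}

\emph{Step 3: the linear expansion.} Since $\alpha^o$ is Lipschitz and the $J_2$-partition refines the $J_1$-partition, we can write $\check\theta-\theta^o=\Delta+\Delta'$. Here $\Delta\in\bbH_n$ has $\|\Delta\|_\infty=O_p(e_n)$, while $\Delta'$ has only an intercept component and $\|\Delta'\|_\infty\le C/J_2$. The constraint in \eqref{eq:qp} gives $a^\top(\check\vartheta-\vartheta^o)=\hat\Gamma(\hat v_a,\Delta)$. Expanding the identity $PU_{\theta^o}v=0$ around $\check\theta$ gives
\[
PU_{\check\theta}v=-\Gamma_{\check\theta}(v,\Delta+\Delta')+O_p(e_n^2)\|v\|,
\]
uniformly in $v$. The error of the estimate from one rotation is therefore
\begin{align*}
\bbP^{(4)}Uv_a&+(\bbP^{(4)}-P)(U_{\check\theta}\hat v_a-Uv_a)+(\hat\Gamma-\Gamma_{\check\theta})(v_a,\Delta)\\
&+(\hat\Gamma-\Gamma_{\check\theta})(\hat v_a-v_a,\Delta)-\Gamma_{\check\theta}(\hat v_a,\Delta')+O_p(e_n^2\sqrt{\log n}).
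\end{align*}

The second term is centered given the first three folds. By Lemma~\ref{lem:U}(a) and \eqref{eq:weights}, its conditional variance is $n^{-1}O_p(n^{-1/3}+e_n^2\log n)$. The third term is centered given the first two folds, with conditional variance $n^{-1}O_p(e_n^2\log n)$. By \eqref{eq:op} and \eqref{eq:weights}, the fourth term is $O_p(n^{-1/3}e_n)$. The fifth is $O_p(n^{-3/5}\sqrt{\log n})$. All terms after the first are thus $o_p(n^{-1/2})$. Averaging over the rotations gives
\begin{equation}\label{eq:linear}
a^\top(\hat\vartheta-\vartheta^o)=\Pn Uv_a+o_p(n^{-1/2}).
\end{equation}
The bounds on the conditional variances and on the remaining terms hold simultaneously for all unit $a$. Summing squares over the coordinates of $\Upsilon$, or over the $Kp_0$ retained coefficients, and using $V_a\le C$ completes the proof of (b).

\emph{Step 4: normality.} Let $\delta\in\bbH_n$ have Euclidean part $a$ and $h=0$. Under (C4), identity \eqref{eq:identity} gives
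\[
1=\Gamma(v_a,\delta)=P(Uv_a\cdot\mathsf S\delta)\le CV_a^{1/2},
\]
so $V_a\ge c$. Step functions on the $J_2$-partition satisfy $\|h\|_\infty^2\le J_2\|h\|^2$. Hence
\[
P(Uv_a)^4\le CJ_2\|v_a\|^4\le CJ_2\log^2n=o(n).
\]
Lyapunov's central limit theorem applies to \eqref{eq:linear}, and \eqref{eq:weights} gives (c). \qed

\subsection{Proof of Theorem~\ref{thm:eff}}

The function $\psi_a$ of Lemma~\ref{lem:info} is linear in $a$. We can therefore write $\psi_a=a^\top\psi$, where $\psi$ is the efficient influence function of $\vartheta$. Fix a sequence of unit vectors $a$ and put $v^*=\mathsf v(\delta_a)$. Let $\Pi_n$ denote orthogonal projection onto $\bbH_n$ or $\bbV_n$. The approximation condition is
\begin{equation}\label{eq:approx}
\varrho_n:=\|\delta_a-\Pi_n\delta_a\|+\|v^*-\Pi_nv^*\|\to0 .
\end{equation}
If the law of the visits, labels and relevant markers is fixed, then $\delta_a$ and $v^*$ range over bounded subsets of fixed finite-dimensional subspaces. Cell averages of an $L_2$ function converge to it in $L_2$, so \eqref{eq:approx} holds automatically in this case.

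Put $V_a^*=P\psi_a^2=\langle a,\delta_a\rangle$. By Lemma~\ref{lem:info}, $\Gamma(v^*,\cdot)=\langle a,\cdot\rangle$ on $\bbH$ and $\|v^*\|\le C$. So $\Pi_nv^*$ violates the population constraint in \eqref{eq:qp} by a linear form of norm $O(\varrho_n)$. By \eqref{eq:onto}, there is a feasible point within $O(\varrho_n)$ of $v^*$. Comparing its objective value with that of $v_a$ gives
\[
V_a\le V_a^*+C(\varrho_n+1/\log n).
\]
On the other hand, $V_a\le C$ and \eqref{eq:identity} give
\[
P(Uv_a\cdot\psi_a)=P(Uv_a\cdot\mathsf S\Pi_n\delta_a)+O(\varrho_n)=\Gamma(v_a,\Pi_n\delta_a)+O(\varrho_n)=V_a^*+O(\varrho_n).
\]
The last step uses the constraint and the fact that $\Pi_n$ leaves the Euclidean coordinates unchanged. Combining the two displays,
\[
P(Uv_a-\psi_a)^2\le C(\varrho_n+1/\log n)\to0 .
\]
Both functions have mean zero, so $\Pn Uv_a=\Pn\psi_a+o_p(n^{-1/2})$. Also $V_a-V_a^*\to0$. The theorem now follows from \eqref{eq:linear} and \eqref{eq:weights}. \qed

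\end{document}
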